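# Best constants in the phase limitations of Zames–Falb multipliers: two exact families and sharp asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Carrasco and Heath bounded the phase that a discrete-time Zames–Falb multiplier can maintain on a frequency interval $[a,b]$. We study the best possible bound for $0<a<b<\pi$, both for the standard class and for the class used with odd nonlinearities. We find it in closed form when $a$ and $b$ are consecutive multiples of $2\pi/N$. For every interval, the same formula gives the least distance of the phase from $90^\circ$ with relative error $O((b-a)^{1/4})$. On $[\epsilon,\pi-\epsilon]$, where the earlier closed-form bounds are at least $30^\circ$, the best phase is asymptotic to $\pi^2/(8\ln(1/\epsilon))$ in the standard class and to $\pi/(2\ln(1/\epsilon))$ in the odd class. In the odd class we find it exactly when $\epsilon=\pi/(2n)$. The results transfer without loss to continuous time, for two intervals of equal length with equal and opposite phase thresholds. As an application, the direct discrete-time analogue of the off-axis circle criterion fails for every non-vertical direction of the line.

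## I. Introduction

Zames–Falb multipliers [8], [9] are a standard tool for proving absolute stability. A stable LTI plant $G$ in negative feedback with a nonlinearity of slope in $[0,k]$ is stable if some multiplier $M$ makes $\mathrm{Re}\{M(1+kG)\}$ uniformly positive. The reach of the method therefore depends on which phases a multiplier can have.

Megretski [2] showed that a continuous-time multiplier cannot have phase too near $+90^\circ$ on one interval and too near $-90^\circ$ on another. Wang, Carrasco and Heath [1] extended this and found a discrete-time limitation on a single interval: if
$$\mathrm{Im}\,M(e^{j\omega})>\rho\,\mathrm{Re}\,M(e^{j\omega})\quad\text{for all }\omega\in[a,b],\tag{1}$$
then $\rho$ is less than an explicit constant. They obtain the constant by integrating (1), and note that the resulting theorem is not tight.

Later work follows the duality approach of Jönsson and Laiou [10]. Zhang, Carrasco and Heath [3] give tight limitations at single rational frequencies, and a linear program for several frequencies. Heath, Carrasco and Zhang [4] give tight continuous-time limitations at two harmonics. Kharitenko and Scherer [5] show that linear programs over roots of unity capture the multiplier test in the limit. These programs bound the best constant in (1) numerically, one interval at a time. To our knowledge, neither a formula nor sharp asymptotics for it have been found, except where a single frequency determines it.

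This paper gives limitations together with multipliers that match them over the whole interval.

- For intervals between consecutive grid frequencies, the best constant is a root of an explicit quadratic, and two taps are optimal (Theorem IV.3). The formula is asymptotically exact, uniformly over all short intervals (Theorem IV.4). The closed-form bounds of [1] and [3] are not (Remark IV.5).
- For the odd class we solve a family of long intervals exactly (Theorem IV.6).
- For both classes we find the sharp asymptotics as $a\to0$ and $b\to\pi$ at arbitrary rates. For the standard class $a$ need only stay below a fixed $a_0<\pi/2$ (Theorem IV.8). Here the best constant tends to zero, while the earlier closed-form bounds do not.
- For two intervals of equal length and symmetric thresholds, the best continuous-time constant equals a best discrete-time constant (Theorem III.1).

In [1], the multiplier argument behind the off-axis circle criterion [11] is ruled out in discrete time for lines more than $32.48^\circ$ from the vertical. The single-frequency bound of [3] lowers this to $30^\circ$. Our limitations lower it to zero. Absence of a multiplier does not in general imply instability [6], so we also construct an unstable loop for every nonzero angle (Theorem IV.10).

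## II. Notation and preliminary results

### A. Zames–Falb multipliers

The class $\mathcal M^d_{\rm odd}$ consists of the functions $M(z)=1-\sum_{n\ne0}h_nz^{-n}$ with real $h_n$ and $\sum|h_n|<1$. The class $\mathcal M^d$ also requires $h_n\ge0$. Similarly, $\mathcal M^c_{\rm odd}$ consists of the functions $M(j\omega)=1-\int e^{-j\omega t}dh(t)$, where $h$ is an integrable density plus impulses, of total variation less than one. The class $\mathcal M^c$ also requires $h\ge0$. Statements apply to both the standard and the odd class unless one is named.

### B. The best constant

For $0<a<b<\pi$ define
$$\rho_*(a,b)=\sup_M\ \min_{\omega\in[a,b]}\frac{\mathrm{Im}\,M(e^{j\omega})}{\mathrm{Re}\,M(e^{j\omega})},\qquad \delta_*=\operatorname{arccot}\rho_* .$$
Some multiplier satisfies (1) if and only if $\rho<\rho_*$. Thus $\rho_*$ is the best constant in [1, Theorem IV.3], and $\pi/2-\delta_*$ is the best phase. Negative phases are covered by replacing $M(z)$ with $M(1/z)$.

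A *tap* is a function $1-z^{-n}$ in the standard class, or $1\pm z^{-n}$ in the odd class. We use the following form of weak duality (compare [3], [10]).

**Lemma II.1.** Let $\rho>0$.

(i) Suppose that a summable nonnegative combination $M$ of taps has $\mathrm{Re}\,M>0$ and $\mathrm{Im}\,M\ge\rho\,\mathrm{Re}\,M$ on $[a,b]$. Then $\rho_*\ge\rho$.

(ii) Suppose that a nonzero finite positive measure on $[a,b]$ gives $\mathrm{Im}\,M-\rho\,\mathrm{Re}\,M$ a nonpositive integral for every tap $M$. Then $\rho_*\le\rho$.

*Proof.* In (i), $M+\epsilon$ is a positive multiple of a multiplier for each $\epsilon>0$. For (ii), every multiplier is a positive constant plus a nonnegative combination of taps. ∎

## III. Continuous-time phase limitations

For $0<a<b<c<d$, let $\rho_*^c$ be the supremum of those $\rho$ for which a continuous-time multiplier satisfies
$$\mathrm{Im}\,M>\rho\,\mathrm{Re}\,M\ \text{ on }[a,b],\qquad \mathrm{Im}\,M<-\rho\,\mathrm{Re}\,M\ \text{ on }[c,d].$$
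This is the best constant in [1, Theorem III.4] with $\kappa=1$.

**Theorem III.1.** If $b-a=d-c$, then
$$\rho_*^c=\rho_*\Big(\frac{2\pi a}{a+d},\frac{2\pi b}{a+d}\Big).$$

*Proof.* See Appendix.

Every value of $\rho_*$ found below is therefore also a best continuous-time constant. The proof uses positivity of the Fejér kernel, which also underlies the piecewise-linear multipliers of [5].

## IV. Discrete-time phase limitations

### A. Grid intervals and short intervals

**Definition IV.1.** Put $P=2\pi$ for $\mathcal M^d$ and $P=\pi$ for $\mathcal M^d_{\rm odd}$. Let $p/q$ be the fraction of least denominator in $[a/P,b/P]$. Let $p_1/q_1<p_2/q_2$ be its Stern–Brocot parents, so that $p=p_1+p_2$, $q=q_1+q_2$ and $p_2q_1-p_1q_2=1$. Define
$$u(\omega)=\tfrac12(q_1\omega-p_1P),\qquad v(\omega)=\tfrac12(p_2P-q_2\omega),$$
and write $u_a=u(a)$, and so on. Set
$$\delta_0=\frac{P}{2q},\qquad\delta_1=\min(u_b,v_a),\qquad g(x)=\sin x\,\sin(\delta-x).$$
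Let $\hat\delta$ be the solution $\delta\in[\delta_0,\delta_1]$ of
$$g(u_a)\,g(v_b)=g(u_b)\,g(v_a).\tag{2}$$

Since $g(x)=\sin\delta\,\sin^2x\,(\cot x-\cot\delta)$, equation (2) is of degree at most two in $\cot\delta$.

**Lemma IV.2.** The number $\hat\delta$ exists and is unique. Moreover,
$$\delta_0\le\delta_*\le\delta_1<\min(2\delta_0,\pi/2).$$

*Proof.* See Appendix.

The inequality $\delta_*\ge\delta_0$ is the single-frequency limitation of [3]. The idea of taking taps from the Stern–Brocot tree is also due to [3].

**Theorem IV.3 (Exact limitation on grid intervals).** Let $m,N$ be positive integers, $a=Pm/N$ and $b=a+2\pi/N<\pi$. Then
$$\rho_*(a,b)=\cot\hat\delta .$$
If $\delta_0=\delta_1$, a single tap attains this value in the sense of Lemma II.1(i). Otherwise it is attained by
$$(1-e^{jp_1P}z^{-q_1})+\mu\,(1-e^{jp_2P}z^{q_2}),\qquad \mu=-\frac{g(u_a)}{g(v_a)}\Big|_{\delta=\hat\delta}.\tag{3}$$

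*Proof.* See Appendix.

**Theorem IV.4 (Arbitrary intervals).** There is an absolute constant $C$ such that, for all $0<a<b<\pi$,
$$|\delta_*/\hat\delta-1|\le C\,(b-a)^{1/4}.$$
If $q_1,q_2\ge4$, then also $\delta_*\le\hat\delta$.

*Proof.* See Appendix.

**Remark IV.5.** Fix $0<r<1$, and let $q\to\infty$ with $q_1/q_2\to1$. Choose the interval so that $u_a=v_b=(1-r)\delta_0$. Theorem IV.4 gives $\delta_*\sim(1+r^2)\delta_0$. The single-frequency bound certifies only $\delta_0$. The constant of [1] for this interval is at least $\int_a^b\sin2u\big/\int_a^b(1-\cos2u)$, so it certifies at most $(1+r^2/3+o(1))\delta_0$.

### B. Long intervals

**Theorem IV.6 (Exact limitation on long intervals).** Let $n\ge2$ and $\omega_k=(2k-1)\pi/(2n)$. For $\mathcal M^d_{\rm odd}$,
$$\rho_*\Big(\frac\pi{2n},\,\pi-\frac\pi{2n}\Big)=\rho_n:=\Big(\frac1n\sum_{k=1}^n\frac1{\sin\omega_k}\Big)^{-1}.$$

*Proof.* See Appendix.

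Note that $\rho_n\to0$, and that $\rho_n$ is also a valid limitation for the smaller class $\mathcal M^d$. Averages of this kind occur in Mathias's work on Hadamard multiplier norms [12]. The optimal multiplier comes from one-sided Hermite interpolation, a classical device (see [13]).

**Definition IV.7.** For $0<a<\pi/2<b<\pi$ put
$$A=\ln\cot(a/2),\qquad B=\ln\tan(b/2),\qquad L=\min(A,B).$$
Let $\hat\gamma$ be the positive solution of $\gamma L=\Psi(\gamma)$. Here, for $\mathcal M^d$,
$$\Psi(\gamma)=\operatorname{arccot}\big(2e^{\gamma(B-L)}-1\big),$$
and for $\mathcal M^d_{\rm odd}$,
$$\Psi(\gamma)=\frac\pi4+\tan\psi-\psi,\qquad\psi=\arccos\min\Big(1,\frac{e^{\gamma|A-B|}}{\sqrt2}\Big).$$

In both cases $\Psi$ is continuous and nonincreasing, with values in $(0,1]$. Hence $\hat\gamma$ is well defined and $\hat\gamma\le1/L$.

**Theorem IV.8 (Sharp asymptotics).** We have $\rho_*(a,b)\sim\frac\pi2\hat\gamma$

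(i) for $\mathcal M^d$, as $b\to\pi$, uniformly in $0<a\le a_0$, for each fixed $a_0<\pi/2$;

(ii) for $\mathcal M^d_{\rm odd}$, as $a\to0$ and $b\to\pi$.

*Proof.* See Appendix.

In particular, as $\epsilon\to0$,
$$\rho_*(\epsilon,\pi-\epsilon)\sim\frac{\pi^2}{8\ln(1/\epsilon)}\ \text{ for }\mathcal M^d,\qquad \rho_*(\epsilon,\pi-\epsilon)\sim\frac{\pi}{2\ln(1/\epsilon)}\ \text{ for }\mathcal M^d_{\rm odd}.$$
For $\mathcal M^d$ and fixed $a<\pi/2$,
$$\rho_*(a,\pi-\epsilon)\sim\frac\pi2\,\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}.$$

**Remark IV.9.** By Lemma IV.2, $\rho_*\to\infty$ forces $q\to\infty$ and hence $b-a\to0$. The taps $1-z^{-1}$, $1-z^2$ and $1+z$ have phases $(\pi-\omega)/2$, $\omega-\pi/2$ and $\omega/2$. So $\rho_*\to0$ forces $b\to\pi$ and $\limsup a\le\pi/2$, and in the odd class it forces $a\to0$. Theorems IV.4 and IV.8 therefore cover every way in which $\rho_*$ can tend to $0$ or $\infty$, except $(a,b)\to(\pi/2,\pi)$ for $\mathcal M^d$.

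### C. The off-axis circle criterion

Let $\phi(x)=\operatorname{sgn}(x)\max(|x|-1,0)$ be the deadzone. It is odd and has slope in $[0,1]$.

**Theorem IV.10.** Let $0<|\theta|<\pi/2$. There is a real, strictly causal FIR plant $G$ with
$$\mathrm{Re}\{e^{j\theta}(1+G(e^{j\omega}))\}>0\quad\text{for all }\omega\in[0,\pi],\tag{4}$$
for which the loop $x=f-G\phi(x)$ has a nonzero periodic response to a finitely supported input $f$.

*Proof.* See Appendix.

By compactness, (4) places the Nyquist plot for $\omega\in[0,\pi]$ to the right of a line at angle $\theta$ to the vertical, through a point just to the right of $-1$. So the direct discrete-time analogue of the criterion holds only for the vertical line, where it is the circle criterion. Seiler and Carrasco [7] earlier constructed periodic solutions from the single-frequency limitation.

### D. Numerical examples

The table compares upper bounds on the phase with the best phase.

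| Class and interval | Bound of [1] | Single-frequency bound of [3] | Best phase |
|---|---|---|---|
| $\mathcal M^d$, $[2\pi/5,4\pi/5]$ | $34.6^\circ$ | $30^\circ$ | $25.35^\circ$ |
| $\mathcal M^d_{\rm odd}$, $[\pi/4,3\pi/4]$ | $42.0^\circ$ | $45^\circ$ | $35.26^\circ$ |
| $\mathcal M^d_{\rm odd}$, $[\pi/6,5\pi/6]$ | $39.6^\circ$ | $45^\circ$ | $30.96^\circ$ |

By Theorem III.1, $25.35^\circ$ is also the best phase for $\mathcal M^c$ on $[1,2]$ and $[3,4]$. The harmonic bound of [4] gives $30^\circ$ there.

For $\mathcal M^d$ on $[0.7,0.77501]$, the bound reported in [1] is $76.8^\circ$. This interval contains the grid interval with $m=11$ and $N=98$. Theorems IV.3 and IV.4 place its best phase between $71.2^\circ$ and $73.6^\circ$.

## V. Conclusions

We have found the best constant in the interval phase limitation exactly on two infinite families, and asymptotically in the short and long regimes of Theorems IV.4 and IV.8. We have not found an exact formula for every interval. The corner in Remark IV.9 remains open, as does the continuous-time problem with unequal lengths or thresholds.

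## VI. Appendix

### A. Proof of Theorem III.1

Rescale time so that $a+d=2\pi$. Then $[c,d]=[2\pi-b,2\pi-a]$. A discrete-time multiplier, evaluated at $z=e^{j\omega}$, is a continuous-time multiplier with conjugate values at $\omega$ and $2\pi-\omega$. Hence $\rho_*^c\ge\rho_*$.

Conversely, let $K(t)=(\sin\pi t/\pi t)^2$, whose Fourier transform is $\max(1-|\omega|/2\pi,0)$. For $0\le\omega\le2\pi$, Poisson summation gives
$$\sum_nK(t-n)e^{-j\omega n}=\Big(1-\frac\omega{2\pi}\Big)e^{-j\omega t}+\frac\omega{2\pi}e^{j(2\pi-\omega)t}.$$
In particular $\sum_nK(t-n)=1$. Given a continuous-time multiplier $M$, put $h_n=\int K(t-n)\,dh(t)$. Then $\sum|h_n|<1$, and $h_n\ge0$ if $h\ge0$. Also
$$1-\sum_nh_ne^{-j\omega n}=\Big(1-\frac\omega{2\pi}\Big)M(j\omega)+\frac\omega{2\pi}\overline{M(j(2\pi-\omega))}.$$
If $M$ meets both phase conditions, the right side satisfies (1). Dividing by $1-h_0$ gives a discrete-time multiplier of the corresponding class. ∎

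### B. Proof of Lemma IV.2

The parents lie outside $[a/P,b/P]$, so $u,v>0$ on $[a,b]$. We have
$$q_2u+q_1v=P/2,\tag{5}$$
and $u=v=\delta_0$ at $\omega_0=Pp/q$. Thus
$$0<u_a,v_b\le\delta_0\le u_b,v_a<\pi .$$
Also $\delta_1<P/(2\max(q_1,q_2))\le\min(2\delta_0,\pi/2)$, where we use that $q\ge3$ if $P=2\pi$.

On the unit circle, every tap has the form $M=1-e^{-2jx}$ with $x(\omega)=(n\omega-lP)/2$ and $n,l$ integers. It satisfies
$$\sin\delta\ \mathrm{Im}\,M-\cos\delta\ \mathrm{Re}\,M=2g(x)=\cos(2x-\delta)-\cos\delta.\tag{6}$$
The function $g$ has period $\pi$, and on $[0,\pi]$ it is positive exactly on $(0,\delta)$. The taps $x=u$ and $x=v$ give $\delta_*\le\delta_1$. Both $x(\omega_0)$ and $\pi$ are multiples of $\delta_0$, so a point mass at $\omega_0$ gives $\delta_*\ge\delta_0$.

After division by $\sin^2\delta$, the left side of (2) increases and the right side decreases on $[\delta_0,\delta_1]$. The right side vanishes at $\delta_1$. It remains to show that the left side is at most the right side at $\delta=\delta_0$.

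Take $q_2$ copies of the angle $2u-\delta_0$ and $q_1$ copies of $2v-\delta_0$, and call them $\theta_1,\dots,\theta_q$. By (5) they sum to $P/2\in(0,\pi]$. The cyclic shift $U$ with weights $e^{j\theta_i}$ is unitary and satisfies $U^q=e^{jP/2}I$. Its eigenvalues therefore have real part at most $\cos\delta_0$, and
$$\sum_i\cos\theta_i=\mathrm{Re}\,\mathbf 1^TU\mathbf 1\le q\cos\delta_0 .$$
By (6) this says $q_2g(u)+q_1g(v)\le0$, an inequality closely related to [4, Lemma 1a]. At the two endpoints it gives
$$0\le q_2g(u_a)\le q_1|g(v_a)|,\qquad 0\le q_1g(v_b)\le q_2|g(u_b)|.$$
Multiplying these completes the proof. ∎

### C. Proof of Theorem IV.3

By Lemma IV.2 we may assume $\delta_0<\delta_1$. Take $\delta=\hat\delta$. Then $u_a,v_b<\delta_0\le\delta$, and (2) gives $\delta<u_b,v_a$.

*Step 1: a convex set.* Let $Q$ be the closed square of side $\pi$ centred at $(\delta/2,\delta/2)$. Put $\lambda_0=\tan^2(\delta/2)<1$ and
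$$\mathcal K_\lambda=\{(x_1,x_2)\in Q:\ g(x_1)+\lambda g(x_2)\ge0\}.$$
We claim that $\mathcal K_\lambda$ is convex for $\lambda_0\le\lambda\le1/\lambda_0$, and that equality holds exactly on its boundary.

Since $g(x)=\sin^2(\delta/2)-\sin^2(x-\delta/2)$, the set is given in centred coordinates by
$$\frac{\sin^2\xi_1}{r_1^2}+\frac{\sin^2\xi_2}{r_2^2}\le1,\qquad r_1^2=(1+\lambda)\sin^2\frac\delta2,\quad r_2^2=\frac{r_1^2}\lambda .$$
The bounds on $\lambda$ say that $r_1,r_2\le1$. The boundary is the curve $(\arcsin(r_1\cos t),\arcsin(r_2\sin t))$. For $0<t<\pi/2$ its squared slope is
$$\frac{r_2^2}{r_1^2}\cdot\frac{1+(1-r_1^2)\cot^2t}{1+(1-r_2^2)\tan^2t},$$
which is nonincreasing in $t$. So the upper boundary is the graph of an even concave function, and the claim follows by symmetry.

*Step 2: the weights lie in this range.* Let $(X,X')$ be $(u_a,v_b)$ in either order, and let $(Y,Y')$ be $(u_b,v_a)$ in either order. By (5),
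$$\Delta:=YY'-XX'=\frac{P(b-a)}4,\qquad \delta_0=\frac{\Delta}{Y+Y'-X-X'}.$$
The grid hypothesis makes all four numbers integer multiples of $\Delta/\pi=P/(2N)$. Hence $\pi X\ge\Delta$ and $\pi(Y'-X)\ge\Delta$. We show that
$$\delta(Y-\delta)\le(\pi-\delta)\min(X,\delta-X).\tag{7}$$

If $X\le\delta/2$, then $\pi X\ge\Delta\ge\delta(Y-X)$. So $(\pi-\delta)X\ge\delta(Y-2X)\ge\delta(Y-\delta)$. If $X\ge\delta/2$, then
$$\frac{\delta-X}\delta\ge\frac{\delta_0-X}{\delta_0}=\frac{(Y-X)(Y'-X)}\Delta\ge\frac{Y-X}\pi,$$
which rearranges to (7).

By (7), the point $(X,Y)$ lies in the triangle with vertices $(0,\delta)$, $(\delta,\delta)$ and $(\delta/2,(\pi+\delta)/2)$. These vertices belong to $\mathcal K_{\lambda_0}$. Thus $(X,Y)\in Q$ and $g(X)\ge\lambda_0|g(Y)|$. Using all four orderings and (2), we find that
$$\lambda:=\frac{g(u_a)}{|g(u_b)|}=\frac{|g(v_a)|}{g(v_b)},\qquad\mu=\frac{g(u_a)}{|g(v_a)|}=\frac{|g(u_b)|}{g(v_b)}$$
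both lie in $[\lambda_0,1/\lambda_0]$.

*Step 3: attainment.* As $\omega$ runs over $[a,b]$, the point $(u,v)$ traces a segment whose ends lie in $\mathcal K_\mu$. By convexity, $g(u)+\mu g(v)\ge0$ throughout. By (6), the function (3) gives $\rho_*\ge\cot\delta$.

*Step 4: the limitation.* We apply Lemma II.1(ii) with masses $1$ at $a$ and $\lambda$ at $b$. The vectors $(x(a),x(b))$, for $x=(n\omega-lP)/2$, form a lattice $\Lambda$. Since $p_2q_1-p_1q_2=1$, it has the basis $\mathbf u=(u_a,u_b)$, $\mathbf v=(v_a,v_b)$. It contains $(\pi,\pi)$ and, taking $(n,l)=(N,m)$, also $(0,\pi)$. So reduction modulo $\pi$ into $Q$ preserves $\Lambda$. It suffices to show that no point of $\Lambda$ is interior to $\mathcal K_\lambda$.

We argue as for Delaunay's empty circles. The points $\mathbf 0,\mathbf u,\mathbf v$ lie on the boundary. Suppose that $\mathbf x\in\Lambda$ is interior. Its barycentric coordinates with respect to these three points are integers with sum one.

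If only one coordinate is positive, the corresponding vertex is a convex combination of $\mathbf x$ and the other vertices, with positive weight on $\mathbf x$. That vertex is then interior, a contradiction.

If the coordinates $n_1,n_2$ at $\mathbf u,\mathbf v$ are both positive, then
$$\mathbf u+\mathbf v=\frac{\mathbf x+(n_2-1)\mathbf u+(n_1-1)\mathbf v}{n_1+n_2-1}$$
is interior. The other two pairs of vertices lead in the same way to $\mathbf u-\mathbf v$ and $\mathbf v-\mathbf u$. We exclude these three points.

Both coordinates of $\mathbf u+\mathbf v$ exceed $\delta$, so this point is not in $\mathcal K_\lambda$. By (5), $(\delta,\delta)=\alpha\mathbf u+\beta\mathbf v$ with $\alpha,\beta>0$ and $\alpha+\beta=\delta/\delta_0\ge1$. Since $\delta<u_b,v_a$, we have $\alpha,\beta<1$. If $\mathbf u-\mathbf v$ is interior, then by central symmetry so is $\mathbf y=(\delta,\delta)-\mathbf u+\mathbf v$. But
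$$\mathbf v=\frac{\mathbf y+(1-\alpha)\mathbf u+(\alpha+\beta-1)\mathbf 0}{1+\beta},$$
so $\mathbf v$ is interior, a contradiction. The point $\mathbf v-\mathbf u$ is excluded symmetrically. ∎

### D. Proof of Theorem IV.4

Assume $\delta_0<\delta_1$, since otherwise there is nothing to prove. If $q_1,q_2\ge4$, then $u,v,\hat\delta<\pi/4$. By (6), with $\delta=\hat\delta$, the function $g(u)+\mu g(v)$ is then concave on $[a,b]$. It vanishes at both ends, so (3) gives $\delta_*\le\hat\delta$.

For the estimate put $\ell=b-a$, and let $C,c$ denote positive absolute constants. We treat $q_1\le q_2$; the other case is its mirror image. Both $\delta_*$ and $\hat\delta$ lie in $[\delta_0,\delta_1]$, and
$$e:=\frac{\delta_1-\delta_0}{\delta_0}\le\frac{u_b-\delta_0}{\delta_0}\le\min\Big(\frac{q_1q\ell}P,\frac{q_1}{q_2}\Big).$$
The geometric mean gives $e\le q_1\sqrt{2\ell/P}$. Since $\ell<P/(q_1q_2)$, we also have $e\le4P/(\ell q^2)$. We may therefore assume that $\ell$ is small, $q_1\ge4$ and $\ell q^2\le\ell^{-1/4}$. Then $\nu:=\ell q\le\ell^{3/8}$.

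Every point of the plane is within $v_a$ horizontally and $u_b$ vertically of some point of $\mathbb Z\mathbf u+\mathbb Z\mathbf v$. So there are integers $N,m$ for which $x=(N\omega-mP)/2$ satisfies
$$-2v_a\le x(a)\le0,\qquad\pi\le x(b)\le\pi+2u_b.$$
Define $a',b'$ by $x(a')=0$ and $x(b')=\pi$. Theorem IV.3 applies to $[a',b']\subset[a,b]$.

As $N\ge2\pi/\ell$, we have $a'-a\le\ell v_a$ and $b-b'\le\ell u_b$. Recall that $q_1v_a<P/2$ and $u_b<2\delta_0$. Moving the endpoints to $a',b'$ thus changes each of $u_a,u_b,v_b$ by at most $\nu\delta_0$, and $v_a$ by at most $\nu v_a$.

If $\omega_0\notin[a',b']$, then $v(a')<\delta_0$ or $u(b')<\delta_0$. In that case $e\le2\nu$ and we are done. Otherwise $[a',b']$ has the same functions $u,v$. Its root $\delta'$ of (2) satisfies $\delta_0\le\delta'\le\delta_*\le\hat\delta$.

Let $\Phi(\delta)=g(u_b)g(v_a)-g(u_a)g(v_b)$. The corresponding expression for $[a',b']$ vanishes at $\delta'$. For $x>0$ we have $|g(x)|\le x(\delta+x)$ and $|g'(x)|\le\delta+2x$, so
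$$\Phi(\delta')\le C\nu\,\delta_0^2v_a^2 .$$
On the other hand $\Phi(\hat\delta)=0$, the product $g(u_a)g(v_b)$ increases with $\delta$, and all angles are below $\pi/4$. Hence
$$\begin{aligned}\Phi(\delta')&\ge\sin u_b\,\sin v_a\,\sin(v_a-\delta')\,[\sin(u_b-\delta')-\sin(u_b-\hat\delta)]\\&\ge c\,\delta_0v_a(v_a-\delta')(\hat\delta-\delta').\end{aligned}$$
With $r=1-\delta'/\hat\delta$, this gives
$$r^2\le r\,(1-\delta'/v_a)\le C\nu .$$
If $\ell q^2\le8P$, then $\nu\le\sqrt{8P\ell}$, so $r\le C\ell^{1/4}$. Otherwise $v_a\ge q_2\ell/2\ge4\delta_0\ge2\delta'$, so $r\le C\nu\le C\ell^{3/8}$. ∎

### E. Proof of Theorem IV.6

Let $N=2n$. By the symmetry $\omega\mapsto\pi-\omega$, the sum $\sum_k\sin t\omega_k/\sin\omega_k$ vanishes for even $t$, and $\sum_k\cos t\omega_k/\sin\omega_k$ vanishes for odd $t$. Also $\sum_k\cos2l\omega_k=0$ for $0<l<n$. Expanding the Dirichlet kernel therefore gives
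$$\sum_{k=1}^n\frac{\sin t\omega_k}{\sin\omega_k}=n\qquad(t\text{ odd},\ 0<t<N).\tag{8}$$
Put $\mu_k=\rho_n/(n\sin\omega_k)$, so that $\sum\mu_k=1$, and let
$$y_t=\sum_k\mu_k\big(\cos t\omega_k+\rho_n^{-1}\sin t\omega_k\big).\tag{9}$$
Then $y_0=1$ and $y_{t+N}=-y_t$, and the identities above give $|y_t|\le1$ for every integer $t$. For the tap $1\mp z^{-t}$, the $\mu_k$-weighted sum of $\mathrm{Im}\,M-\rho_n\mathrm{Re}\,M$ is $\rho_n(\pm y_t-1)\le0$. Thus $\rho_*\le\rho_n$.

For the converse, let $t$ range over the odd integers in $(0,N)$, and put
$$f(\omega)=\sum_tc_t\sin t\omega,\qquad c_t=\frac4{N^2}\Big(\frac{N-t}{\sin t\omega_1}+\frac{2\cos t\omega_1}{\sin2\omega_1}\Big).$$
With $s=N-t$, the inequality $c_t\ge0$ reads $s\sin2\omega_1\ge\sin2s\omega_1$. It therefore holds, with equality at $t=N-1$.

Pairing $t$ with $N-t$ gives
$$f(\omega_k)=\frac1n\sum_{l=1}^n\frac{\sin(2k-1)\omega_l}{\sin\omega_l}=1,\qquad f'(\omega_k)=\frac4{N\sin2\omega_1}\sum_{l=1}^n\cos\omega_l\cos(2k-1)\omega_l .$$
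So $f'(\omega_1)>0$, and $f'(\omega_k)=0$ for $1<k<n$. Rolle's theorem supplies $n-1$ further zeros of $f'$, one between each pair of adjacent nodes.

Since $f'$ is a polynomial in $\cos\omega$ of degree at most $2n-3$, these are all its zeros in $(0,\pi)$, and they are simple. Thus $f$ rises and then falls between adjacent nodes, and $f\ge1$ on $[\omega_1,\omega_n]$.

By (8), $\rho_n\sum_tc_t=\sum_k\mu_kf(\omega_k)=1$. Hence, on the unit circle,
$$\frac{\rho_n}2\sum_tc_t\big[(1-z^{-t})+(1+z^t)\big]=1+j\rho_nf(\omega).$$
Lemma II.1(i) gives $\rho_*\ge\rho_n$. ∎

### F. Proof of Theorem IV.8

By passing to subsequences, we may assume either that $L\to\infty$ or, in case (i), that $A$ is bounded. In case (ii) put $a_0=\pi/4$. We may assume $[a_0,\pi-a_0]\subset[a,b]$.

In case (i),
$$\hat\gamma\sim(\ln B)/B\quad\text{whenever }A\le\ln B.\tag{10}$$
Indeed, at $\gamma=\alpha(\ln B)/B$ with $\alpha>0$ fixed, we have $\gamma L=B^{-1+o(1)}$ and $\Psi(\gamma)=B^{-\alpha+o(1)}$. So $\hat\gamma\to0$ in all cases.

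Fix a small $\epsilon>0$. The positive constants below depend only on $\epsilon$ and $a_0$.

*Step 1: a test kernel.* For a probability density $W$ on $(0,\infty)$, put
$$\mathsf S(x)=\int W(t)\sin xt\,dt,\qquad\mathsf C(x)=\int W(t)\cos xt\,dt.$$
For $W=e^{-t}$ we have $\int_0^\infty|\mathsf S|\,dx/x=\pi/2$. The normalised restrictions of $e^{-t}$ to $[1/n,n]$, $n\ge2$, satisfy $|\mathsf S(x)|\le C\min(x,1/x)$ uniformly. The integral is also invariant under dilation. By dominated convergence we can therefore fix $W$, of bounded variation and supported in some $[2,e^{s_0}]$, with $\int_0^\infty|\mathsf S|\,dx/x\le\pi/2+\epsilon$.

Let $\chi(x)=x/(1+x)^2$ and
$$F(x)=\frac1Z\int_0^x\big(|\mathsf S(\xi)|+\epsilon\chi(\xi)\big)\frac{d\xi}\xi,$$
where $Z\le\pi/2+2\epsilon$ is chosen so that $F(\infty)=1$. The difference $\mathsf C-(1-F)$ is $O(x)$ at zero and $O(1/x)$ at infinity. Hence, for a constant $K$,
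$$|\mathsf C-(1-F)|\le K\chi .\tag{11}$$

*Step 2: differential inequalities.* Let $M$ satisfy (1) with $0<\rho\le\epsilon/K$. Put $\gamma=\rho/Z$ and $\kappa=\rho K/\epsilon$. Let
$$\sigma^0_n=\operatorname{sgn}h_n,\qquad\sigma^\pi_n=(-1)^n\sigma_n^0,\qquad x_n=|n|e^{-s}.$$
Average (1) against $W(t)$, first at $\omega=te^{-s}$ and then at $\omega=\pi-te^{-s}$. Since $a\le2e^{-A}$ and $\pi-b\le2e^{-B}$, we obtain
$$\pm\sum_n|h_n|\sigma_n^i\operatorname{sgn}(n)\,\mathsf S(x_n)\ge\rho\sum_n|h_n|\big(1-\sigma^i_n\mathsf C(x_n)\big).\tag{12}$$
This holds with $i=0$ and sign $+$ for $s_0\le s\le A$, and with $i=\pi$ and sign $-$ for $s_0\le s\le B$.

Define
$$T(s)=\sum_n|h_n|F(x_n),\qquad\eta_i(s)=\sum_{\sigma^i_n=-1}|h_n|\big(1-F(x_n)\big),\qquad\eta=\eta_0+\eta_\pi .$$
The function $T\le1$ is nonincreasing, and each $\eta_i$ is nondecreasing. Replacing $\mathsf C$ by $1-F$ turns the right side of (12) into $\rho(T+2\eta_i)$. Since $|\mathsf S|+\rho K\chi\le ZxF'$, estimate (11) gives
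$$-T'\ge\gamma(T+2\eta_0)\ \text{ on }[s_0,A],\qquad-T'\ge\gamma(T+2\eta_\pi)\ \text{ on }[s_0,B].\tag{13}$$

Now average the two versions of (12). The sine terms with even $n$ cancel. Each odd $n$ is counted in exactly one $\eta_i$, so the remaining sine terms total at most $Z\eta'$. The error from (11) is at most $-Z\kappa T'$. Hence $\zeta=\eta-\kappa T$ satisfies
$$\zeta'\ge\gamma(T+\eta)\ge\gamma(T+\zeta)\quad\text{on }[s_0,L].\tag{14}$$

*Step 3: boundary conditions.* Integrate the second inequality of (13) from $s$ to $B$, using the monotonicity of $\eta_\pi$ and $T(B)\ge0$. This gives
$$T(s)\ge2\big(e^{\gamma(B-s)}-1\big)\eta_\pi(s)\quad\text{on }[s_0,B].\tag{15}$$

Next integrate (1) over $[a_0,\pi-a_0]$. On this interval, $\int(1-|\cos n\omega|)\,d\omega$ is bounded below uniformly in $n\ne0$. Thus $\sum_{n\text{ odd}}|h_n|/|n|\ge c\rho$. Since $1-F(x)\ge\epsilon/(Z(1+x))$, it follows that
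$$\eta(s_0)\ge c_1\rho .\tag{16}$$

If $A$ is bounded, we are in case (i) and $\eta=\eta_\pi$. Then (15) and (16) give $\gamma(e^{\gamma(B-s_0)}-1)\le C$. By (10), $\gamma\le(1+o(1))\hat\gamma$.

Now let $L\to\infty$. Suppose that $\zeta(s)\le0$ for some $s\in[s_0,L]$. Then (16) gives $T(s)\ge c_1\epsilon/K$, and integrating (14) gives $\kappa\ge\gamma(s-s_0)c_1\epsilon/K$. As $\kappa/\gamma$ is constant, $s$ is bounded. So there is a constant $s_1$ with $\zeta>0$ on $[s_1,L]$.

*Step 4: the limitation.* We show that
$$\gamma(L-s_1)\le\Psi(\gamma).\tag{17}$$
Put $E=e^{\gamma(B-L)}$.

In case (i), $\eta_\pi=\eta\ge\zeta$. By (13) and (14), the function $r=1+T/\zeta$ satisfies $r'\le-\gamma(1+r^2)$ on $[s_1,L]$. By (15), $r(L)\ge2E-1$. Integrating $(\operatorname{arccot}r)'\ge\gamma$ gives (17).

In case (ii), the map $M(z)\mapsto M(-1/z)$ exchanges $A$ and $B$, so assume $A\le B$. Let $\psi$ be as in Definition IV.7 and put $\varphi=\pi/4-\psi$. Then $\cos\varphi+\sin\varphi\le E$. We may assume $\gamma(L-s_1)>\varphi$. For $t=\gamma(L-s)\in[0,\varphi]$ put
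$$V=(\cos t-\sin t)\,T-2\zeta\sin t-2(E-\cos t-\sin t)\,\eta_\pi .$$
Differentiate in $s$, and use (14), $\eta_\pi'\ge0$ and $-T'\ge\gamma(T+2\zeta-2\eta_\pi)$. All terms of the resulting bound cancel, so $V'\le0$. By (15), $V\ge0$ at $s=L$. Hence $V\ge0$ at $s=L-\varphi/\gamma$, and at that point
$$\frac\zeta{T+\zeta}\le\frac{\cos\varphi-\sin\varphi}{\cos\varphi+\sin\varphi}=\tan\psi .$$
Averaging the two inequalities of (13) gives $-T'\ge\gamma(T+\zeta)$. With (14), this yields $(\zeta/(T+\zeta))'\ge\gamma$ on $[s_1,L]$. Thus $\gamma(L-s_1)-\varphi\le\tan\psi$, which is (17).

Since $\Psi$ is nonincreasing, (17) implies $\gamma(1-s_1/L)\le\hat\gamma$. In all cases, then, every attainable $\rho\le\epsilon/K$ is at most $(\pi/2+2\epsilon+o(1))\hat\gamma$. The attainable values form an interval and $\hat\gamma\to0$, so the same bound holds for $\rho_*$.

*Step 5: building blocks.* If $A$ is bounded, we enlarge the interval until $A=\ln B$, which is harmless by (10). So assume $L\to\infty$. Use the variable $y=\ln\tan(\omega/2)\in[-A,B]$. Put $k_1=\frac12\operatorname{sech}$ and $k_2=\frac12\operatorname{sech}^2$, whose integrals are $\pi/2$ and $1$.

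For $s>0$ let
$$H_s(z)=\Big(1+e^s\,\frac{z-1}{z+1}\Big)^{-1},\qquad H_s^\pm(z)=H_s(z)\pm H_s(-z).$$
The impulse response of $H_s$ is nonnegative, with $H_s(1)=1$ and $H_s(-1)=0$. So each $H^\pm_s$ has nonnegative coefficients with sum one. On the unit circle, $H_s(z)=1/(1+je^{s+y})$ and $H_s(-z)=1/(1-je^{s-y})$.

It follows that each block below equals $k_2*R+j\,k_1*m$ as a function of $y$. Here $R$ takes the listed values on $(-\infty,-s)$, $(-s,s)$ and $(s,\infty)$, and $m$ has the listed masses at $-s$ and $s$.

| Block | $R$ | $m$ | Density in $s$ |
|---|---|---|---|
| $1-H_s^-(z)$ | $0,1,2$ | $1,\ 1$ | $\alpha_+$ |
| $1+H_s^-(1/z)$ | $2,1,0$ | $1,\ 1$ | $\alpha_-$ |
| $1-H_s^+(1/z)$ | $0,1,0$ | $-1,\ 1$ | $\beta_+$ |
| $1-H_s^+(z)$ | $0,1,0$ | $1,\ -1$ | $\beta_-$ |

Each block is a nonnegative combination of taps, the second only in the odd class. Integrate the blocks against nonnegative densities of total mass one, and call the result $M$. Let $D(s)$ be the mass beyond $s$. Then $M=k_2*R+j\,k_1*m$, where for $s>0$
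$$R(\pm s)=D(s)+2\int_0^s\alpha_\pm,\qquad m(\pm s)=\alpha_++\alpha_-\pm(\beta_+-\beta_-).$$

*Step 6: the multiplier.* Put $\gamma=(1-2\epsilon)\hat\gamma$. Given parameters $\tau$ and $\varphi$, choose the densities in three stages. Densities not mentioned are zero.

1. For $0\le\gamma s\le\tau$, take $\alpha_\pm=\gamma/2$. Then $R(\pm s)=1$.
2. For $\gamma s=\tau+t$ with $0\le t\le\varphi$, take $\alpha_+=\gamma\cos t$ and $\beta_+=\gamma\sin t$. Then $R(\pm s)=\cos t\pm\sin t$ and $D=\cos t-\sin t-\tau$.
3. Select one side, $+$ or $-$. On that side take $\beta_\pm=\gamma R(\pm s)$ until $D$ reaches zero.

The relation $m=\gamma R$ holds on both sides in stages 1 and 2. In stage 3 it holds on the selected side, where $R$ decays at rate $\gamma$. Measured in $\gamma s$, stage 3 has length
$$\ln\frac{\cos\varphi+\sin\varphi}{\tau+2\sin\varphi}\ \text{ on side }+,\qquad\ln\frac{\cos\varphi-\sin\varphi}\tau\ \text{ on side }-.$$
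The second length is infinite if $\tau=0$.

In case (i), take $\tau=0$ and $\varphi=(1-\epsilon)\hat\gamma L$. Select side $+$ if $B>A$, and side $-$ otherwise. In case (ii), assume by symmetry that $A\ge B$. With $\psi$ evaluated at $\hat\gamma$, take $\tau=\tan\psi$ and $\varphi=(1-\epsilon)(\pi/4-\psi)$, and select side $-$.

By Definition IV.7, in each case $D$ stays nonnegative, $\tau+\varphi\ge(1-\epsilon)\hat\gamma L$, and stage 3 has length at least $\hat\gamma|A-B|$. Therefore $m=\gamma R$ on $[-A-\epsilon L,\,B+\epsilon L]$.

Let $\Gamma(\xi)=\min(1,e^{\tau+\varphi-\gamma|\xi|})$. The function $R$ is Lipschitz, and $|R'|+|m|\le3\gamma\Gamma$ almost everywhere. Since $\varphi\le(1-\epsilon)\pi/4$, we have $R\ge c\,\Gamma$ on $[-A,B]$. So, for $y\in[-A,B]$ and almost every $\xi$,
$$|R'(\xi)|+|m(\xi)|\le C\gamma\,e^{\gamma|\xi-y|}R(y).$$
Both kernels are $O(e^{-|\xi|})$. Hence, uniformly on $[-A,B]$,
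$$\mathrm{Re}\,M=R\,(1+O(\gamma)),\qquad\mathrm{Im}\,M=\frac\pi2\gamma R\,\big(1+O(\gamma)+O(e^{-\epsilon L/2})\big).$$
Lemma II.1(i) gives $\rho_*\ge\frac\pi2(1-2\epsilon-o(1))\hat\gamma$. Letting $\epsilon\to0$ completes the proof. ∎

### G. Proof of Theorem IV.10

Suppose first that $\theta<0$, and choose $n$ with $\arctan\rho_n<|\theta|$. Let $y$ be the sequence (9), and put $w_t=\frac1n\sum_k\cos t\omega_k$. Then $w_t=y_t=(-1)^l$ at $t=2nl$, and $w_t=0$ at all other times. Since $|y_t|\le1$, the periodic sequence $x=y+w$ satisfies $\phi(x)=w$.

The relation $x=-Gw$ holds on $\mathbb Z$ provided that
$$1+G(e^{j\omega_k})=F_k:=n\mu_k(-1+j/\rho_n),\qquad k=1,\dots,n.\tag{18}$$
Both $0$ and $\angle F_k=\pi/2+\arctan\rho_n$ lie in the open interval $J=(-\pi/2-\theta,\pi/2-\theta)$. For $\theta>0$ we use $y_{-t}$ instead. This conjugates $F_k$, and the same statement holds.

By uniform approximation, there is a sine polynomial with values in $J$ on $[0,\pi]$ and value $\angle F_k$ at each $\omega_k$. It is the imaginary part of a real polynomial $\Pi$ in $z^{-1}$ with no constant term. For $r<1$ near one, put
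$$\Pi_r(z)=\Pi(z)+\sum_k\big(\ln|F_k|-\mathrm{Re}\,\Pi(e^{j\omega_k})\big)\frac{\ln(1-2rz^{-1}\cos\omega_k+r^2z^{-2})}{\ln(1-r)}.$$
As $r\to1$, the function $\Pi_r$ stays uniformly bounded on the unit circle, and its imaginary part tends uniformly to that of $\Pi$. Thus $\mathrm{Re}\{e^{j\theta}e^{\Pi_r}\}\ge c>0$ on $[0,\pi]$, with $c$ independent of $r$. Also $e^{\Pi_r}\to F_k$ at $e^{j\omega_k}$.

For $r$ near one, take a sufficiently long partial sum of the series of $e^{\Pi_r}-1$ in $z^{-1}$. Correct the remaining errors in (18) by a real linear combination of $z^{-1},\dots,z^{-2n}$. This interpolation problem is uniquely solvable and its matrix is fixed, so the correction can be made smaller than $c/2$. The result is a strictly causal FIR plant $G$ satisfying (4) and (18).

Finally, for $t\ge0$ let $f_t$ be the response of $-G$ to the part of $w$ at negative times. Then $f$ has finite support, and the loop started from rest has the periodic solution $x$. ∎
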